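# MULTIPLICATIVE CENSORING BY AN UNKNOWN MIXTURE OF POWER LAWS: ESTIMATION OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We observe a sample of $Y=U^{1/A}X$, where $U$ is uniform, $X$ has an unknown density $f$ on $[0,1]$, and $A$ has an arbitrary unknown law on a known interval $[a_0,a_1]$. No auxiliary sample is available. We assume that $\mathbb E(X^{-b})<L$ for known constants $b>a_1$ and $L$. We prove that the censoring law is then identifiable and can be estimated at a polynomial rate. So can $f$ and its derivatives, under the $L_p$-risk on an interior interval, over Besov balls with $s>1/r$. We determine the minimax exponents. They are governed by a harmonic measure, evaluated at its saddle point and at complex zeros of the Mellin transform of $f$. The exponents themselves depend on $L$: they are of order $1/\ln L$ for large $L$.

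**Key-Words:**

- *multiplicative censoring; blind deconvolution; harmonic measure; wavelets; Besov balls; minimax rates.*

**AMS Subject Classification:**

- 62G07, 62G20, 30C85.

## 1. INTRODUCTION

We observe $n$ i.i.d. random variables

$$Y_i=U_i^{1/A_i}X_i,\qquad i\in\{1,\dots,n\},\tag{1.1}$$

where $U_i$, $A_i$ and $X_i$ are independent and unobserved. The variable $U_i$ is uniform on $[0,1]$, $X_i$ has an unknown density $f$ on $[0,1]$, and $A_i$ has an unknown law $\mu$ on $S=[a_0,a_1]$, with $0<a_0<a_1$. The censoring factor $U_i^{1/A_i}$ thus has the unknown density

$$h_\mu(u)=\int_S\alpha u^{\alpha-1}\mu(d\alpha),\qquad u\in(0,1].$$

The case $\mu=\delta_1$ is the multiplicative censoring model of [17].

For $\mu=\delta_1$, Abbaszadeh, Chesneau and Doosti [1] estimate $f^{(m)}$ by wavelet thresholding. In order to integrate by parts, they assume that $f,\dots,f^{(m)}$ vanish at the endpoints. This assumption has another consequence: very small observations are then produced by the censoring factor rather than by $X$, and so they carry information on its law. We therefore ask whether the censoring law needs to be known at all, and what it costs not to know it.

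Other known multiplicative errors are treated in [2] and [3]. In [4] the error law is unknown, but a second sample is drawn from it. Without such a sample, the closest results concern additive noise. The noise is known up to scale in [5], and it has independent blocks of coordinates in [8]; the rates are logarithmic in both cases. The method of [6] separates a symmetric noise from an asymmetric signal. If $\mu$ is a point mass in (1.1), its location is the tail index of $1/Y_1$, for which polynomial rates go back to [9].

Here $\mu$ is infinite-dimensional, and the rates are nevertheless polynomial. Assuming $\mathbb E(X_1^{-b})<L$ with $b>a_1$, we define an exponent $\kappa(f)\in(0,1/2)$ and estimate $h_\mu$ in $L_1$ at the rate $n^{-\kappa(f)+o(1)}$. Under a Besov condition with $s>1/r$, we estimate $f^{(m)}$ on an interior interval at the slower of this rate and the rate for known censoring. Lower bounds in every neighbourhood of every $f$ in the class show that these exponents are optimal when $\mu$ is unrestricted on $S$. We know of no earlier sharp polynomial exponent for deconvolution from one univariate sample with a nonparametric unknown noise law.

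The main tools are the two-constants theorem and the Wiener–Hopf splitting of a logarithm [11]. Bounds of two-constants type are standard in analytic continuation [14], and they give minimax rates for a known channel in [12].

Section 2 introduces the function spaces and the exponent $\kappa(f)$. The estimators are built in Section 3 and the results are stated in Section 4. Section 5 contains two examples, and Section 6 contains the proofs.

## 2. WAVELETS, BESOV BALLS AND HARMONIC MEASURE

### 2.1. Wavelets and Besov balls

Fix $x_0\in(0,1)$ and a compact interval $J\subset(x_0,1)$ of positive length. Let $m\ge0$ be an integer, $1\le p<\infty$, $1\le r,q\le\infty$ and $s>1/r$. We write $\|f\|_B$ for the norm of the restriction of $f$ in $B^{s+m}_{r,q}([x_0,1])$. Multiplication by a smooth function and the map $f\mapsto\int_x^1f$ are bounded for this norm, and $\|f^{(m)}\|_{L_p(J)}\le C\|f\|_B$.

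Let $\phi$ and $\psi$ be Daubechies functions of class $\mathcal C^{m+1}$, where $\psi$ has more than $s$ vanishing moments. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$. Let $\Lambda_j$ be the set of $k$ for which the support of one of these functions meets $J$. Choose $\tau$ so that both supports lie in $(x_0,1)$ whenever $j\ge\tau$ and $k\in\Lambda_j$. With $d_{j,k}=\int f^{(m)}\psi_{j,k}$, we have

$$\Big\|\sum_{k\in\Lambda_j}u_k\psi_{j,k}\Big\|_p\le C2^{j(1/2-1/p)}\|u\|_{\ell_p},\qquad \|(d_{j,k})_{k\in\Lambda_j}\|_{\ell_r}\le C\|f\|_B\,2^{-j(s+1/2-1/r)}.\tag{2.1}$$

These facts can be found in [10] and [15].

### 2.2. Harmonic measure

Fix $b>a_1$ and consider the slit strip

$$D=\{z\in\mathbb C;\ a_0/2<\Re z<b\}\setminus S .$$

Let $\omega$ be the bounded harmonic function on $D$ with boundary values $1$ on $\{\Re z=a_0/2\}$, and $0$ on $S$ and on $\{\Re z=b\}$. It is continuous on the closed strip. By Proposition 6.1, its restriction to $(a_1,b)$ has a unique maximizer $t^*$, which is a saddle point of $\omega$. Set

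$$\omega^*=\omega(t^*),\qquad V_\theta=\{z;\ a_0/2<\Re z<t^*,\ \omega(z)<\theta\},\quad 0<\theta\le\omega^*.$$

The sets $V_\theta$ are bounded neighbourhoods of $S$.

Write $F(z)=\int_0^1x^{-z}f(x)\,dx$ for the Mellin transform of $f$. When $F(b)<\infty$, we define

$$\kappa(f)=\frac12\min\Big(\omega^*,\ \inf\big\{\omega(\zeta);\ F(\zeta)=0,\ a_0/2<\Re\zeta<t^*\big\}\Big),\tag{2.2}$$

with $\inf\emptyset=\infty$. For $0<\kappa\le\omega^*/2$, the inequality $\kappa(f)\ge\kappa$ means that $F$ has no zero in $V_{2\kappa}$.

## 3. ESTIMATORS

### 3.1. Mellin methodology

For $\Re z<a_0$ we have $\mathbb E(Y_1^{-z})=F(z)H(z)$, where

$$H(z)=\int_S\frac{\alpha}{\alpha-z}\,\mu(d\alpha).$$

The function $H$ is analytic off $S$ and has a simple zero at infinity. It has no other zero off $S$: its imaginary part has the sign of $\Im z$, and the integrand has constant sign for real $z\notin S$. By weak compactness of the set of laws on $S$, every compact set disjoint from $S$ admits constants such that

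$$0<c\le|H|\le C\quad\text{on this set, for every }\mu.\tag{3.1}$$

On the other hand, $F$ is analytic and zero-free near $S$. This contrast will allow us to separate the two factors.

Fix a positively oriented rectangle $\Gamma_0\subset\{\Re z>0\}$ enclosing the point $1$ and the closure of $V_{\omega^*}$. For $R$ analytic on and outside $\Gamma_0$, including at infinity, put

$$\|R\|=\max_{\Gamma_0}|R|,\qquad k_R(u)=-\frac1{2\pi i}\oint_{\Gamma_0}R(w)u^{w-1}dw,\quad u\in(0,1].$$

By Cauchy's formula, the finite measure $\nu_R=R(\infty)\delta_1+k_R(u)du$ has Mellin transform $R$ on $\{\Re z\le0\}$. Its multiplicative convolution with $f\in L_1([0,1])$ is

$$R\star f(x)=R(\infty)f(x)-\frac1{2\pi i}\oint_{\Gamma_0}R(w)\,x^{w-1}\int_x^1f(v)v^{-w}dv\,dw.\tag{3.2}$$

This function has transform $RF$, so $R_1\star(R_2\star f)=(R_1R_2)\star f$. These formulas and Section 2.1 give

$$|R(\infty)|+\|k_R\|_1+\sup_{[x_0,1]}|k_R|\le C\|R\|,\qquad\|R\star f\|_B\le C\|R\|\,\|f\|_B.\tag{3.3}$$

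Note that $k_H=h_\mu$ and that $Y_1$ has the density $g=H\star f$.

### 3.2. Main estimators

Let $n_1=\lfloor n/2\rfloor$. Let $G_n$ be the empirical distribution function of $Y_1,\dots,Y_{n_1}$, and let $G_{f,\mu}$ be the distribution function of $Y_1$ under $(f,\mu)$. Set

$$\Delta_n(f,\mu)=\int_{n^{-1/a_0}}^1|G_n(y)-G_{f,\mu}(y)|\,y^{-a_0/2-1}dy .$$

Choose $(\check f,\hat\mu)$ minimizing $\Delta_n$, up to $1/n$, among all pairs with $F(b)<L$. A measurable choice is obtained by searching a countable family whose distribution functions are $L_1$-dense. We estimate $h_\mu$ by $h_{\hat\mu}$.

Let $\hat H$ be the transform associated with $\hat\mu$, and put $\hat T(z)=1/((1-z)\hat H(z))$. Define

$$Q_{j,k}(y)=(-1)^m\big(y\,\psi_{j,k}^{(m)}(y)\big)',\qquad \hat d_{j,k}=\frac1{n-n_1}\sum_{i>n_1}\int Q_{j,k}(uY_i)\,\nu_{\hat T}(du),\tag{3.4}$$

and define $\hat c_{\tau,k}$ in the same way from $\phi_{\tau,k}$. Our estimator of $f^{(m)}$ on $J$ is

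$$\hat f^{(m)}=\sum_{k\in\Lambda_\tau}\hat c_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k\in\Lambda_j}\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\lambda_j\}}\psi_{j,k},\tag{3.5}$$

where $2^{j_1}\asymp(n/\ln n)^{1/(2m+3)}$, $\lambda_j=C_02^{j(m+1)}\sqrt{\ln n/n}$, and $C_0$ is a large constant.

**Remark 3.1.** If $\hat\mu=\delta_1$, then $\hat T=1$ and (3.4) is the coefficient estimator of [1]. The thresholding rule is that of [7] and [1]. Our procedure uses $a_0,a_1,b$ and $L$. It does not use the Besov parameters, apart from an upper bound on $s$.

## 4. RESULTS

We use the following assumptions, with $b>a_1$, $L>1$ and $M>0$:

(**H1**) $F(b)=\mathbb E(X_1^{-b})<L$;

(**H2**) $\|f\|_B<M$, where $s>1/r$.

Let $\mathcal F$ be the set of densities satisfying both, assumed nonempty. Suprema over $\mu$ run over all laws on $S$. Put

$$\gamma=\min\Big(\frac{s}{2s+2m+3},\ \frac{s-1/r+1/p}{2s-2/r+2m+3}\Big).$$

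Let $\varphi_n=(\ln n/n)^{\gamma p}$, with an additional factor $(\ln n)^p$ when $rs=(m+3/2)(p-r)$. Outside this critical case, $\varphi_n$ is the rate of [1, Theorem 4.2].

**Theorem 4.1** (risk for the censoring law). *There is $c>0$, depending only on $a_0,a_1,b$, such that (H1) implies $\kappa(f)\ge c/\ln(eL)$. The pair $(f,\mu)$ is identifiable under (H1). Moreover, let $0<\varepsilon<\kappa\le\omega^*/2$. Then there is $C>0$ such that, for every $\mu$ and every $f$ satisfying (H1) and $\kappa(f)\ge\kappa$,*

$$\mathbb E\big(\|h_{\hat\mu}-h_\mu\|_1^p\big)\le Cn^{-(\kappa-\varepsilon)p}.$$

**Theorem 4.2** ($L_p$-risk for $\hat f^{(m)}$). *Let $0<\varepsilon<\kappa\le\omega^*/2$. There is $C>0$ such that, for every $\mu$ and every $f\in\mathcal F$ with $\kappa(f)\ge\kappa$,*

$$\mathbb E\Big(\int_J|\hat f^{(m)}-f^{(m)}|^p\Big)\le C\big(\varphi_n+n^{-(\kappa-\varepsilon)p}\big).$$

**Theorem 4.3** (local lower bounds). *Let $f_0\in\mathcal F$, let $\varepsilon>0$, and let $\mathcal N$ be any $L_1$-neighbourhood of $f_0$ in $\mathcal F$. There is $c>0$ such that, for large $n$,*

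$$\inf_{\hat h}\sup_{f\in\mathcal N,\,\mu}\mathbb E\big(\|\hat h-h_\mu\|_1^p\big)\ge cn^{-(\kappa(f_0)+\varepsilon)p},$$

$$\inf_{\hat u}\sup_{f\in\mathcal N,\,\mu}\mathbb E\Big(\int_J|\hat u-f^{(m)}|^p\Big)\ge c\big(n^{-\gamma p}+n^{-(\kappa(f_0)+\varepsilon)p}\big),$$

*where the infima run over all estimators.*

**Corollary 4.1.** *Let $\kappa_{\mathcal F}=\inf_{f\in\mathcal F}\kappa(f)$. Over $f\in\mathcal F$ and all $\mu$, the minimax risks for these two losses are respectively*

$$n^{-\kappa_{\mathcal F}p+o(1)}\qquad\text{and}\qquad n^{-\min(\gamma,\kappa_{\mathcal F})p+o(1)}.$$

*As $L\to\infty$ with the other parameters fixed, $\kappa_{\mathcal F}\asymp1/\ln L$.*

There are thus two zones.

- If $\gamma<\kappa_{\mathcal F}$, the rate $\varphi_n$ is attained without knowing the censoring law. For fixed $s$ and $L$, this happens for all large $m$.
- If $\gamma>\kappa_{\mathcal F}$, ignorance of the censoring law costs a power of $n$. For fixed $m$ and $b$, this happens for all large $s$, since $\gamma\to1/2$ while $\kappa_{\mathcal F}\le\omega^*/2<1/2$.

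**Remark 4.1.** Suppose that $f$ satisfies the assumptions of [1, Theorem 4.2] with $s>1/r$. Then $f(x)\le Cx^{m+\delta}$ for every $0<\delta<\min(1,s-1/r)$. Hence (H1) and (H2) hold for suitable $L$ and $M$, and any $b<m+1+\min(1,s-1/r)$. Our upper bounds therefore apply to these densities with $S=[a_0,m+1]$, for any $a_0<1$. The lower bounds concern the larger class $\mathcal F$.

**Remark 4.2.** Identifiability fails if $b<a_1$. Take $\max(a_0,b)<\alpha<\alpha'\le a_1$, and let $g$ be the density of $Y_1$ under $(f,\delta_\alpha)$. Comparing transforms shows that $g$ is also generated by $\delta_{\alpha'}$ and the density $(\alpha/\alpha')f+(1-\alpha/\alpha')g$. If $f\in\mathcal F$, this density belongs to $\mathcal F$ when $\alpha'$ is close to $\alpha$.

**Perspectives.** We do not determine the factors $n^{o(1)}$, nor the risk of $f^{(m)}$ up to the endpoints. Adaptation to $b$ and $L$, and an efficient algorithm for $\hat\mu$, also remain open.

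## 5. EXAMPLES

**Example 1.** Let $f$ be the $Beta(\alpha,\beta)$ density with $\alpha>b$. Then $F(z)$ is proportional to $\Gamma(\alpha-z)/\Gamma(\alpha+\beta-z)$, which has no zero in $\{\Re z\le b\}$. Hence $\kappa(f)=\omega^*/2$, and Proposition 6.1 gives

$$\frac12-\sqrt\varrho\le\kappa(f)\le\frac{1-\varrho}2,\qquad\varrho=\frac{2a_1-a_0}{2b-a_0}.$$

When $b$ is large, the censoring law is therefore estimated at a nearly parametric rate.

**Example 2.** Let $f_1$ be a density with $\|f_1\|_B<M$ and $F_1(b)<\infty$. Put $a=(a_0+a_1)/2$. For $v<x_0$, consider the mixture

$$f(x)=\frac{f_1(x)+v^{a-1}f_1(x/v)}{1+v^a},\qquad F(z)=F_1(z)\,\frac{1+v^{a-z}}{1+v^a}.$$

Then $\|f\|_B<M$, and $F$ vanishes at $a+i\pi/\ln(1/v)$. Odd reflection of $\omega$ across the slit gives $\omega(a+iy)\le Cy$ for $y>0$. Hence $\kappa(f)\le C/\ln(1/v)$: a component of arbitrarily small mass can make the exponent arbitrarily small.

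With $v=L^{-1/b}$, we have $F(b)\le F_1(b)(1+L^{1-a/b})<L$ for large $L$. Therefore

$$\kappa_{\mathcal F}\le C/\ln L.\tag{5.1}$$

## 6. PROOFS

Below, $c$ and $C$ are positive constants independent of $n$, $j$ and $k$. In the upper bounds they are also uniform in $(f,\mu)$. We use the extended maximum principle [13]: on an open subset of a strip, a subharmonic function that is bounded above, and has nonpositive upper limit at every finite boundary point, is nonpositive.

We begin with two auxiliary results.

**Proposition 6.1.** *Let $\ell(x)=(b-x)/(b-a_0/2)$.*

1. *For $a_0/2<x<b$, the function $y\mapsto\omega(x+iy)$ is even and strictly increasing in $|y|$. It tends to $\ell(x)$ as $|y|\to\infty$, uniformly in $x$.*
2. *We have $\omega_{xx}<0$ on $(a_1,b)$. With $\varrho$ as in Example 1, $1-2\sqrt\varrho\le\omega^*\le1-\varrho$.*
3. *There is a rectangle $\Gamma_1\subset D$ enclosing $V_{\omega^*}$, with right side on $\{\Re z=t^*\}$, such that $\omega>\omega^*$ on $\Gamma_1\setminus\{t^*\}$.*
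4. *For $0<\theta'<\theta\le\omega^*$, the set $V_\theta$ is a simply connected domain. It contains a smooth Jordan curve surrounding $S$ on which $\omega>\theta'$.*

**Proposition 6.2.** *Let $0<\theta<2\kappa\le\omega^*$. Let $(f,\mu)$ and $(f_1,\mu_1)$ satisfy (H1), with $\kappa(f)\ge\kappa$, and set*

$$d=\int_0^1|G_{f,\mu}(y)-G_{f_1,\mu_1}(y)|\,y^{-a_0/2-1}dy.$$

*Then $\|H_1/H-1\|\le Cd^{\theta}$.*

**Proof of Proposition 6.1:** (1) Evenness follows from symmetry. For $t>0$, consider $\omega(z)-\omega(\bar z+2it)$ on the part of the strip above $\{\Im z=t\}$, with $S+2it$ removed. This function is bounded and harmonic. It is positive on $S+2it$ and zero on the rest of the boundary, so it is positive inside. Taking $t=(y+y')/2$ gives $\omega(x+iy)>\omega(x+iy')$ for $y>y'\ge0$.

For $|y|\ge1$, the bounded harmonic function $\ell(x)-\omega(x+iy)$ vanishes on both sides of the strip. Its sine expansion in $x$ shows that it tends to $0$ uniformly.

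(2) By (1), the harmonic function $\omega_y$ is positive in the upper half-strip and vanishes on $(a_1,b)$. Hopf's lemma gives $\omega_{xx}=-\omega_{yy}<0$ there. Also $\omega^*<\ell(t^*)<\ell(a_1)=1-\varrho$. Finally, the maximum principle gives

$$\omega(z)\ge\ell(\Re z)-\Re\,\frac{a_1-a_0/2}{z-a_0/2}.$$

At $z=a_0/2+(b-a_0/2)\sqrt\varrho\in(a_1,b)$, the right side equals $1-2\sqrt\varrho$.

(3) Choose $x_1\in(a_0/2,a_0)$ with $\omega>\omega^*$ on $[a_0/2,x_1]$. Since $\ell(t^*)>\omega^*$, part (1) shows that the boundary of $[x_1,t^*]\times[-T,T]$ is suitable for large $T$.

(4) We have $\omega=\theta$ on the boundary of $V_\theta$. By the minimum principle, each component of $V_\theta$ meets $S$, so $V_\theta$ is connected. By (1), each point of its complement is joined to infinity by a vertical half-line in the complement. Thus $V_\theta$ is simply connected.

The set $\{a_0/2\le\Re z\le t^*,\ \omega\le\theta'\}$ is compact in $V_\theta$. The image of a circle of radius close to $1$ under a Riemann map onto $V_\theta$ surrounds this set, and is the required curve. □

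**Proof of Proposition 6.2:** By (3.1), we may assume that $d$ is small. The argument applies to any positive upper bound for $d$, so we may also assume $d>0$. Fix $\eta>0$ with $\theta+\eta<2\kappa$. Proposition 6.1 provides a curve $\Gamma\subset V_{2\kappa}$ surrounding $S$ on which $\omega>\theta+\eta$.

For $\Re z<a_0$,

$$E(z):=\frac{F(z)H(z)-F_1(z)H_1(z)}{z}=\int_0^1\big(G_{f,\mu}-G_{f_1,\mu_1}\big)(y)\,y^{-z-1}dy .$$

Hence $|E|\le d$ on $\{\Re z=a_0/2\}$. The function $E$ is analytic in $D$. Since $|F|,|F_1|\le L$ and $|H|,|H_1|\le a_1/\mathrm{dist}(z,S)$, it is bounded by some $C_\eta\ge1$ on $\{\omega\ge\eta\}$. Apply the maximum principle on $D\cap\{\omega>\eta\}$ to

$$\ln|E|-\ln C_\eta-\frac{\omega-\eta}{1-\eta}\,\ln d.$$

We obtain $|E|\le C_\eta d^\theta$ on $\Gamma$.

The function $\ln(L/|F|)$ is nonnegative and harmonic on $V_{2\kappa}$, and it is at most $\ln L$ at $a_0$. Harnack's inequality gives $|F|\ge c$ on $\Gamma$. By (3.1), the ratio $Z=F_1H_1/(FH)$ therefore satisfies

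$$|Z-1|\le Cd^\theta\le1/2\quad\text{on }\Gamma.$$

The ratio $H_1/H$ is analytic and zero-free on the simply connected domain $(\mathbb C\cup\{\infty\})\setminus S$. It has a logarithm $l$ there with $l(0)=0$. Both $Z$ and $H_1/H$ have winding number zero along $\Gamma$, and hence so does $F_1/F$. Since $F$ has no zero inside $\Gamma$, neither has $F_1$.

Consequently $\operatorname{Log}Z-l$, which is a logarithm of $F_1/F$ on $\Gamma$, extends analytically inside $\Gamma$. For $z$ outside $\Gamma$, Cauchy's formula now yields

$$l(z)=-\frac1{2\pi i}\oint_\Gamma\operatorname{Log}Z(w)\Big(\frac1{w-z}-\frac1w\Big)dw .$$

Thus $|l|\le Cd^\theta$ on $\Gamma_0$, and the result follows. □

**Proof of Theorem 4.1:** Suppose that $F(x+iy)=0$ with $a_0/2<x<t^*$. Then

$$F(x)=|F(x)-F(x+iy)|\le|y|F'(x).$$

Since $\ln F$ is convex and $F(x)\ge1$, we have $F'(x)/F(x)\le\ln L/(b-x)$. Hence $|y|\ge(b-t^*)/\ln L$.

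Moreover, $\omega(x+iy)\ge c\min(1,|y|)$. For $x\le x_1$ this is clear, since $\omega>\omega^*$ there. For $x_1\le x\le t^*$, use Harnack's inequality in a disc of fixed small radius tangent to the real axis at $x$, and then monotonicity in $|y|$. This proves $\kappa(f)\ge c/\ln(eL)$. Identifiability follows from Proposition 6.2 with $d=0$ and the uniqueness of the transforms.

Under (H1),

$$G_{f,\mu}(y)=\mathbb E\min\big(1,(y/X_1)^{A_1}\big)\le Ly^{a_0}.\tag{6.1}$$

For $y\ge n^{-1/a_0}$, Rosenthal's inequality thus gives

$$\big(\mathbb E|G_n(y)-G_{f,\mu}(y)|^p\big)^{1/p}\le Cy^{a_0/2}/\sqrt n.$$

By Minkowski's inequality, $(\mathbb E\Delta_n(f,\mu)^p)^{1/p}\le C\ln n/\sqrt n$.

Let $d$ be the distance of Proposition 6.2 between $(f,\mu)$ and $(\check f,\hat\mu)$. The definition of the estimator, together with (6.1) on $(0,n^{-1/a_0})$, gives $d\le2\Delta_n(f,\mu)+C/\sqrt n$. Take $\theta=2\kappa-\varepsilon$. By Proposition 6.2 and Jensen's inequality,

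$$\mathbb E\big(\|\hat H/H-1\|^p\big)\le C(\ln n/\sqrt n)^{\theta p}\le Cn^{-(\kappa-\varepsilon)p}.\tag{6.2}$$

Finally, $\|h_{\hat\mu}-h_\mu\|_1\le C\|\hat H/H-1\|$ by (3.1) and (3.3). □

**Proof of Theorem 4.2:** We condition on the first half of the sample and put $\tilde f=(H/\hat H)\star f$. By (3.1) and (3.3),

$$\|\hat T\|\le C,\qquad\|\tilde f\|_B\le C,\qquad\|\tilde f^{(m)}-f^{(m)}\|_{L_p(J)}\le C\|\hat H/H-1\|.$$

In view of (6.2), it suffices to show that (3.5) estimates $\tilde f^{(m)}$ with conditional risk at most $C\varphi_n$.

We have $\hat T\star g=(1-z)^{-1}\star\tilde f$, and $(1-z)^{-1}$ is the transform of the uniform law. Therefore $\hat d_{j,k}$ has conditional mean

$$\int_0^1\tilde f(x)\int_0^1Q_{j,k}(ux)\,du\,dx=(-1)^m\int\tilde f\,\psi_{j,k}^{(m)}=\int\tilde f^{(m)}\psi_{j,k}=:\tilde d_{j,k}.$$

The function $Q_{j,k}$ is supported in $(x_0,1)$, and $g(y)\le a_1/y$. By (3.3), each summand in (3.4) is at most $C|Q_{j,k}(Y_i)|+C\|Q_{j,k}\|_1$ in absolute value. It is thus bounded by $C2^{j(m+3/2)}$ and has second moment at most $C2^{2j(m+1)}$. The same holds for the scaling coefficients.

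Take $C_0$ large. By Bernstein's inequality and a union bound, all the coefficient estimators in (3.5) are within $\lambda_j/2$ of their means, except on an event of probability $O(n^{-2p})$. On that event the $L_p$ error is $O(n)$, so its contribution is negligible.

On the complementary event, each thresholded coefficient has error at most $\frac32\min(|\tilde d_{j,k}|,\lambda_j)$. Put

$$t=\sqrt{\ln n/n},\qquad\sigma=m+3/2,\qquad\bar r=\min(r,p),\qquad s_*=s-1/\bar r+1/p.$$

By Hölder's inequality, (2.1) also holds with $\bar r$ in place of $r$. The $L_p$ error at level $j\le j_1$ is therefore at most

$$C\min\Big(2^{j\sigma}t,\ \ (2^{j\sigma}t)^{1-\bar r/p}\,2^{-js\bar r/p},\ \ 2^{-js_*}\Big).$$

If $rs>\sigma(p-r)$, use the first bound until $2^{j(s+\sigma)}\asymp1/t$, and the second afterwards. Otherwise, use the second bound until $2^{j(s-1/r+\sigma)}\asymp1/t$, and the third afterwards. The sum over $j$ is $O(t^{2\gamma})$, with an extra factor $\ln n$ in the critical case.

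The scaling coefficients contribute $O(t)$. The levels $j>j_1$ contribute $O(t^{s_*/\sigma})$, which is $O(t^{2\gamma})$ because $s>1/r$. □

**Proof of Theorem 4.3:** Steps 1–5 give the terms involving $\kappa(f_0)$, and Step 6 gives the term $n^{-\gamma p}$.

*Step 1: a base density and a critical point.* Replace $b$ by $b'>b$ in Section 2.2. By the maximum principle, $\omega$ (extended by zero to the right) changes by at most $(b'-b)/(b'-a_0/2)$. Hence the new $t^*$ and $\omega^*$ converge to the old ones as $b'\downarrow b$. Choose a noninteger $\beta\in(b,b')$. For $0<\eta<x_0$, define the density

$$f(x)=(1-\eta)f_0(x)\mathbf 1_{[\eta,1]}(x)+c_\eta\,\beta x^{\beta-1},$$

where $c_\eta>0$ is the normalizing weight.

As $\eta\to0$, we have $c_\eta\to0$, $f\to f_0$ in $L_1$ and in $\|\cdot\|_B$, and $F\to F_0$ uniformly on $\{\Re z\le b\}$. For small $\eta$, the density $f$ is therefore interior to $\mathcal N$. Also $xf(x)$ is not a polynomial on $J$ for small $\eta$, since this can happen for at most one value of $c_\eta/(1-\eta)$. The transform $F$ is meromorphic, has a single simple pole at $\beta$, and is bounded on vertical strips away from that pole.

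Take $b'$ close to $b$, and then $\eta$ small. From now on, $D,\omega,t^*,\omega^*,V_\theta$ and $\Gamma_1$ refer to $b'$, and $t^*<b$. The number $\kappa(f_0)$ keeps its original meaning. We enlarge $\Gamma_0$ so that it encloses $\Gamma_1$. There is a point $\zeta$ with

$$\omega(\zeta)<2\kappa(f_0)+\varepsilon\tag{6.3}$$

of one of the following two types:

- (a) $\zeta=t^*$, when the minimum in (2.2) for $f_0$ is its first term;
- (b) $\zeta\in V_{\omega^*}$ and $F(\zeta)=0$, otherwise.

In case (b), $\zeta$ is obtained from a zero of $F_0$ by Hurwitz's theorem. It is not real, because $F>0$ on $(-\infty,\beta)$.

*Step 2: an analytic function.* The domain $D$ is doubly connected. So for some $\lambda>0$, the period of the harmonic conjugate of $\lambda\omega$ lies in $2\pi\mathbb Z$. There is then an analytic function $W$ on $D$ with $|W|=e^{-\lambda\omega}$. It extends across $\{\Re z=a_0/2\}$ by reflection. With $N=\lceil\ln n/(2\lambda)\rceil$, we have $|W|^N\asymp n^{-\omega/2}$ uniformly. Set

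$$\Theta(z)=W(z)^Ne^{z^2}\ \text{ in case (a)},\qquad\Theta(z)=\frac{W(z)^Ne^{z^2}}{z-\zeta}\ \text{ in case (b)}.$$

In both cases $\Theta F$ is analytic on $D\setminus\{\beta\}$.

Fix a loop $\Gamma_2$ around $S$, inside $\Gamma_1$, which leaves $\zeta$ outside. For $z\notin S$, put

$$P(z)=-\frac1{2\pi i}\oint\frac{\Theta(w)}{w-z}\,dw,\qquad R=P-P(0),$$

where the contour is $\Gamma_2$, shrunk if necessary to leave $z$ outside. For $z$ inside $\Gamma_2$,

$$\Theta(z)-P(z)=\frac1{2\pi i}\oint_{\Gamma_2}\frac{\Theta(w)}{w-z}\,dw.$$

Thus $\Theta-R$ extends analytically across $S$, and $P$ is bounded near $S$ uniformly in $n$. By the maximum principle,

$$\sup_{z\notin S}|R(z)|\le C.\tag{6.4}$$

For $z$ on or outside $\Gamma_0$, move the contour to $\Gamma_1$. In case (a), Proposition 6.1 shows that $|W|$ has a unique maximum on $\Gamma_1$, at $t^*$, and that

$$W(t^*+iy)=W(t^*)\exp\big(-\lambda|\omega_{xx}(t^*)|y^2/2+O(y^3)\big).$$

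Laplace's method gives $P(z)=e_n\big((\zeta-z)^{-1}+o(1)\big)$ uniformly in $z$, with $|e_n|\asymp n^{-\omega^*/2}/\sqrt{\ln n}$.

In case (b), the residue at $\zeta$ gives the same expansion with $e_n=W(\zeta)^Ne^{\zeta^2}$. Indeed, the integral over $\Gamma_1$ is $O(n^{-\omega^*/2})=o(|e_n|)$. In both cases,

$$\|R/e_n-R_\zeta\|\to0,\qquad R_\zeta(z)=\frac1{\zeta-z}-\frac1\zeta,\qquad|e_n|\ge\frac{c\,n^{-\omega(\zeta)/2}}{\sqrt{\ln n}}.\tag{6.5}$$

*Step 3: the perturbations.* We take as base mixing law

$$\mu(d\alpha)=\frac{\sqrt{a_0a_1}\,d\alpha}{\pi\alpha\sqrt{(\alpha-a_0)(a_1-\alpha)}},\qquad H(z)=\frac{\sqrt{a_0a_1}}{\sqrt{(a_0-z)(a_1-z)}}.$$

Apply Cauchy's formula to $HR$ on the ellipses

$$w=\frac{a_0+a_1}2+\frac{a_1-a_0}4\Big(u+\frac1u\Big),\qquad|u|=\text{const}>1,$$

on which $H(w)dw=-\sqrt{a_0a_1}\,du/u$. Let $|u|\downarrow1$. By (6.4), Fatou's theorem and dominated convergence,

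$$H(z)R(z)=\int_S\frac{\alpha}{\alpha-z}\,\rho(\alpha)\,\mu(d\alpha),\tag{6.6}$$

where $\rho$ is the average of the two boundary values of $R$. Hence $|\rho|\le C$ and $\int\rho\,d\mu=R(0)=0$.

For $x\in(0,1]$, define

$$\xi(x)=\frac1{2\pi i}\int_{\Re z=a_0/2}\Theta(z)F(z)x^{z-1}dz,\qquad c_n=\int_0^1\xi,\qquad\chi=\xi-R\star f-c_nf.$$

Then $\int_0^1\chi=0$, since $R(0)=0$. Because $\omega=1$ on the line of integration and $e^{z^2}$ decays rapidly along it,

$$|\xi(x)|\le Cn^{-1/2}x^{a_0/2-1},\qquad|c_n|+\|\xi\|_B\le Cn^{-1/2}.\tag{6.7}$$

We claim that $|\chi|\le Cf$. Move the line of integration to a fixed abscissa in $(\beta,b')$. The new line and the pole at $\beta$ contribute $O(x^{\beta-1})$. In the loop around $S$, we may replace $\Theta$ by $R$. Thus

$$\xi(x)=-\frac1{2\pi i}\oint_{\Gamma_2}R(w)F(w)x^{w-1}dw+O(x^{\beta-1}).$$

Subtracting (3.2), with its contour moved to $\Gamma_2$, gives

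$$\xi(x)-R\star f(x)=-R(\infty)f(x)-\frac1{2\pi i}\oint_{\Gamma_2}R(w)x^{w-1}\int_0^xf(v)v^{-w}dv\,dw+O(x^{\beta-1}).$$

The contour integral is $O(x^{\beta-1})$, because $f(v)=c_\eta\beta v^{\beta-1}$ near $0$ and $\Re w<t^*<\beta$ on $\Gamma_2$. Since $f(x)\ge cx^{\beta-1}$, the claim follows.

For $\upsilon\in\{1,i\}$, put

$$f_\pm=f\pm\frac{\Re(\upsilon\chi)}{\ln n},\qquad\mu_\pm=\Big(1\pm\frac{\Re(\upsilon\rho)}{\ln n}\Big)\mu .$$

For large $n$, the $\mu_\pm$ are laws on $S$. The $f_\pm$ belong to $\mathcal N$, since $|\chi|\le Cf$ and $\|\chi\|_B\le C$.

*Step 4: the two samples are indistinguishable.* Let $g_\pm$ be the density of $Y_1$ under $(f_\pm,\mu_\pm)$, and let $g=H\star f$. For large $n$, $g_\pm\ge g/4$. The quadratic terms cancel in $g_+-g_-$, so (6.6) gives

$$g_+-g_-=\frac2{\ln n}\,\Re\big[\upsilon\big(H\star\chi+(HR)\star f\big)\big]=\frac2{\ln n}\,\Re\big[\upsilon(H\star\xi-c_ng)\big].$$

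Recall that $H\star\xi(y)=\int\alpha y^{\alpha-1}\int_y^1\xi(v)v^{-\alpha}dv\,\mu(d\alpha)$, and likewise for $g$. Using (6.7), and $\mu([a_0,a_0+t])\asymp\sqrt t$ for small $t$, we obtain

$$|H\star\xi(y)|\le\frac{C(1-y)y^{a_0/2-1}}{\sqrt n},\qquad g(y)\ge\frac{c(1-y)y^{a_0-1}}{\sqrt{\ln(e/y)}}.$$

Apply these bounds for $y\ge n^{-2/a_0}$, and (6.1) for smaller $y$. This yields

$$\int_0^1(\sqrt{g_+}-\sqrt{g_-})^2\le\frac{C(\ln n)^{3/2}}{n(\ln n)^2}+\frac{2L}{n^2}=o(1/n).$$

The total variation distance between the laws of the two samples therefore tends to $0$.

*Step 5: the targets are separated.* By (6.6),

$$\int_0^1u\,(h_{\mu_+}-h_{\mu_-})(u)\,du=\frac{2}{\ln n}\,\Re\big(\upsilon H(-1)R(-1)\big).$$

Since $R_\zeta(-1)\ne0$, (6.5) shows that $\|h_{\mu_+}-h_{\mu_-}\|_1\ge c|e_n|/\ln n$ for one of the two values of $\upsilon$.

Next, $n^{-1/2}=o(|e_n|)$ because $\omega(\zeta)<1$. By (3.3), (6.5) and (6.7), we have $\chi/e_n\to-R_\zeta\star f$ in $\|\cdot\|_B$. With $K(x)=x^{\zeta}\int_x^1f(v)v^{-\zeta}dv$, direct differentiation gives

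$$R_\zeta\star f=K'/\zeta,\qquad xf=\zeta K-xK'.$$

If $(R_\zeta\star f)^{(m)}$ vanished on $J$, then $K$, and hence $xf$, would be a polynomial on $J$. This was excluded in Step 1. So $\|f_+^{(m)}-f_-^{(m)}\|_{L_p(J)}\ge c|e_n|/\ln n$ for one of the two values of $\upsilon$.

By (6.3) and (6.5), $|e_n|/\ln n\ge n^{-\kappa(f_0)-\varepsilon}$ for large $n$. The two-point bound [16, Chapter 2], applied to each loss separately, gives both terms involving $\kappa(f_0)$.

*Step 6: the term $n^{-\gamma p}$.* This part is the usual hypercube argument. Keep $f$, and now take $\mu=\delta_{a_0}$. Both $f$ and the corresponding $g$ are bounded below on $J$. Let $w\ne0$ be smooth, supported in $(0,1)$, with $\int w=0$. Let $w_1,\dots,w_{N_0}$ be translates of $w(\cdot/\delta)$ with disjoint supports in $J$. For $\iota\in\{0,1\}^{N_0}$, set

$$f_\iota=f+\vartheta\delta\sum_k\iota_k\big(w_k-(xw_k)'/a_0\big),\qquad\vartheta=c\,\delta^{s+m}(N_0\delta)^{-1/r}.$$

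The perturbation has integral zero and Besov norm at most $C\vartheta\delta^{-s-m}(N_0\delta)^{1/r}$. Its supremum norm is $O(\vartheta)$, which tends to $0$ with $\delta$ since $s>1/r$. Thus $f_\iota\in\mathcal N$ for small $c$ and $\delta$.

The density of $Y_1$ is $g+\vartheta\delta\sum_k\iota_kw_k$. For two values of $\iota$ differing in one coordinate, the $\chi^2$-divergence is at most $C\vartheta^2\delta^3$. The $p$-th power of the $L_p$ distance between their $m$-th derivatives is at least $c\vartheta^p\delta^{1-mp}$.

Choose $\delta$ so that $n\vartheta^2\delta^3\asymp1$. Assouad's lemma [16, Chapter 2] bounds the risk below by $cN_0\vartheta^p\delta^{1-mp}$. The choices $N_0\asymp1/\delta$ and $N_0=1$ give the two exponents in the definition of $\gamma$. □

**Proof of Corollary 4.1:** Apply Theorems 4.1 and 4.2 with $\kappa=\kappa_{\mathcal F}$. Apply Theorem 4.3 with $\kappa(f_0)$ arbitrarily close to $\kappa_{\mathcal F}$. The order of $\kappa_{\mathcal F}$ follows from Theorem 4.1 and (5.1). □
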